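\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}

\title{A short proof of the learning complexity bound for the conjugate gradient algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The performance of gradient descent (GD) and conjugate gradient (CG) methods depends on parameters that can be learned from sample problems. Jiao, Liu and Chen showed that $\tilde O(H^4/\epsilon^2)$ samples suffice to learn the two CG parameters on a fine net with error $C+\epsilon$, for any $C>0$. Here $H$ bounds the number of iterations, and the cost of a run is the total distance of its iterates from the minimizer. We give a short proof, which improves the bound to $\tilde O(H^3/\epsilon^2)$ and does not use convexity. Hoeffding's inequality handles the net, and a single induction compares the net with the whole parameter range. The guarantee extends to that range when all runs have a common length, or when the competitor's stopping tolerance is slightly smaller than the learner's. A one-dimensional example shows that this extension is false without some such qualification.
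\end{abstract}

\section{Introduction}

Gradient descent (GD) and conjugate gradient (CG) methods are standard tools for unconstrained minimization. GD moves along the negative gradient by an amount set by a step size. CG also uses the previous displacement, weighted by a conjugate parameter. When many similar problems must be solved, it is natural to fit these parameters on a sample of them. The learning complexity is the sample size needed for the fitted parameters to be nearly optimal on future problems.

\citet{GR} formalized this question and answered it for GD, with the number of iterations as the cost. They bound the drift between two runs with nearby step sizes, discretize the step size, and minimize the empirical cost on the resulting net. This takes $\tilde O(H^3/\epsilon^2)$ samples for error $1+\epsilon$, where $H$ bounds the number of iterations. \citet{CZRS} also derived generalization bounds from sensitivity to parameters, for GD and Nesterov's method on quadratics. \citet{S25} took an algebraic route and obtained $\tilde O(H^3/\epsilon^2)$ for tuning step size and momentum on piecewise polynomial objectives. That bound depends on the degree and the number of boundaries, so it does not cover all smooth functions. \citet{S26} gave capacity lower bounds for piecewise quadratic objectives.

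The closest work is that of \citet{JLC}, who introduced the sum-of-distances cost and applied the net method to CG. Their main result, Theorem~9, states that $\tilde O(H^4/\epsilon^2)$ samples suffice to $(C+\epsilon,\delta)$-learn the optimal algorithm in a discretized CG family $\mathcal A_{N_\rho,N_\eta}$, for any $C>0$. They reach it by perturbing each parameter separately, solving the resulting second-order recurrences, estimating the solutions, and invoking uniform convergence for classes of bounded pseudo-dimension.

We keep the outline of \citet{GR}. The saving comes from the fact that \emph{the drift enters the sample size only through its logarithm}. Any bound that is exponential in $H$ will do, so no recurrence has to be solved. Our contributions are the following.
\begin{enumerate}
\item We prove Theorem~9 of \citet{JLC}, for their cost and their nets, with $H^3$ in place of $H^4$ (Theorem~\ref{thm:main}, part~1). The only result we quote is Hoeffding's inequality.
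\item We replace their chain of perturbation estimates (Lemmas~2--8, Corollaries~2--4 and Theorems~6--8) by one induction and its corollary. This gives guarantees over the whole parameter range, for GD and CG together (Theorem~\ref{thm:main}, parts~2 and~3).
\item Their Theorem~5 for GD, and their introduction for CG, assert the guarantee over the whole range with no allowance for the stopping test. We show that this assertion is false for small $C$ (Theorem~\ref{thm:lower}). The positive results do not use this example.
\end{enumerate}

Section~2 recalls the learning model, and Section~3 presents the generalization guarantees. Section~4 examines the stopping test, and Section~5 concludes. The proofs are in the appendix.

\section{Background of learning complexity}

We work in the model of \citet{GR}. There is a set $\Pi$ of instances, an unknown distribution $\mathcal D$ on $\Pi$, and a family $\mathcal A=\{A_\theta:\theta\in\Theta\}$ of algorithms. Running $A_\theta$ on $x$ costs $c(\theta,x)$, which is assumed measurable in $x$. For $N\subseteq\Theta$ we write $\mathcal A_N=\{A_\theta:\theta\in N\}$. Expectations are over $x\sim\mathcal D$.

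\begin{definition}[$(\epsilon,\delta)$-learning]
A learner $(\epsilon,\delta)$-learns the optimal algorithm in $\mathcal A_N$ from $m$ samples if, for every $\mathcal D$, it turns $m$ independent draws from $\mathcal D$ into a parameter $\hat\theta\in N$ which, with probability at least $1-\delta$, satisfies
\[
\E\,c(\hat\theta,x)\le\inf_{\theta\in N}\E\,c(\theta,x)+\epsilon .
\]
\end{definition}

Empirical risk minimization (ERM) on $N$ returns a parameter in $N$ of least average cost on the sample. We need only the textbook bound for finite families; see, for instance, \citet[Chapter~4]{SB}.

\begin{lemma}[Learning a finite family]\label{lem:finite}
If $N$ is finite and nonempty and all costs lie in $[0,B]$, then ERM on $N$ $(\epsilon,\delta)$-learns the optimal algorithm in $\mathcal A_N$ whenever
\[
m\ge \frac{2B^2}{\epsilon^2}\ln\frac{|N|}{\delta}.
\]
\end{lemma}

\section{Learning complexity of gradient descent and conjugate gradient algorithms}

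\subsection{The algorithms and the cost function}

An instance $x=(f,z_0)$ consists of an objective on a Euclidean space and a starting point. For $\theta=(\rho,\eta)$, the CG iteration of \citet{JLC} is
\begin{equation}\label{eq:cg}
z_{-1}=z_0,\qquad z_{j+1}=z_j-\rho\nabla f(z_j)-\eta(z_j-z_{j-1})\quad(j\ge0).
\end{equation}
GD is the case $\eta=0$. We regard $z_j$ as defined by \eqref{eq:cg} for all $j$, whether or not the algorithm has stopped.

\begin{assumption}\label{ass}
The following hold with the same constants for all instances.
\begin{enumerate}
\item[1)] $\nabla f$ is $L$-Lipschitz, and $f$ is minimized at $z^*=0$.
\item[2)] $\|z_0\|\le Z$.
\item[3)] $\Theta=[\rho_l,\rho_u]\times[\eta_l,\eta_u]$, where $\rho_l>0$ and $\eta_l\ge0$.
\item[4)] For some $\beta\in(0,1)$, we have $\|z_{j+1}\|\le(1-\beta)\|z_j\|$ for all $\theta\in\Theta$ and $j\ge0$.
\end{enumerate}
\end{assumption}

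These are the hypotheses of \citet{JLC}, without convexity and without their lower bound on $\|z_0\|$. Appendix~\ref{app:ass} comments on condition~4).

With tolerance $\nu>0$, the algorithm stops at the least index $M_\nu(\theta)\ge1$ at which $\|\nabla f(z_j)\|\le\nu$. Allowing the index $0$, as is usual for GD, changes nothing below. Let
\[
H=\max\Big\{1,\frac{\ln(\nu/(LZ))}{\ln(1-\beta)}\Big\},\qquad T=\lceil H\rceil .
\]
Since $\|\nabla f(z_j)\|\le LZ(1-\beta)^j$, we have $M_\nu(\theta)\le T$. The cost of \citet{JLC} and its fixed-length version are
\[
c_\nu(\theta,x)=\sum_{j=1}^{M_\nu(\theta)}\|z_j\|,\qquad
\bar c(\theta,x)=\sum_{j=1}^{T}\|z_j\| .
\]
Both lie in $[0,TZ]$. As in their bounds, $\tilde O(\cdot)$ treats the scale $Z$ as a constant. It also hides logarithms of the other parameters and of their reciprocals.

\subsection{Error estimation}

The next lemma is a standard discrete Gr\"onwall estimate, applied to both parameters at once.

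\begin{lemma}[Iteration error]\label{lem:drift}
Let $(z_j)$ and $(z'_j)$ be the runs with parameters $\theta,\theta'\in\Theta$ on the same instance, and put $\Lambda=2+\rho_uL+2\eta_u$. Then, for all $j$,
\[
\|z_j-z'_j\|\le (L+2)Z\,\Lambda^j\,\|\theta-\theta'\|_\infty .
\]
\end{lemma}

Two nearby runs may still stop at different times. We deal with this by leaving a small gap between their tolerances, much as one does in margin bounds for classification \citep{AB}. For $C>0$ and $\gamma\in(0,1)$, set
\[
s=\min\Big\{\frac CT,\frac{\gamma\nu}{L}\Big\},\qquad K=\frac{s}{(L+2)Z\Lambda^T}.
\]

\begin{corollary}[Cost error]\label{cor:cost}
If $\theta,\theta'\in\Theta$ and $\|\theta-\theta'\|_\infty\le K$, then for every instance $x$,
\[
\bar c(\theta',x)\le\bar c(\theta,x)+C,\qquad
c_\nu(\theta',x)\le c_{(1-\gamma)\nu}(\theta,x)+C .
\]
\end{corollary}

\subsection{Generalization guarantees}

A \emph{net} is a nonempty set $N=N_\rho\times N_\eta\subseteq\Theta$ whose factors are arithmetic progressions, with spacings $K_\rho$ and $K_\eta$. We also write $\mathcal A_{N_\rho,N_\eta}$ for $\mathcal A_N$.

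\begin{theorem}[Generalization guarantees for GD and CG]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $C,\epsilon>0$ and $\gamma,\delta\in(0,1)$. Each of the following is achieved by ERM on a net with $m=\tilde O(H^3/\epsilon^2)$ samples.
\begin{enumerate}
\item[1)] For the cost $c_\nu$, it $(\epsilon,\delta)$-learns, and hence $(C+\epsilon,\delta)$-learns, the optimal algorithm in $\mathcal A_{N_\rho,N_\eta}$. This holds for every net with spacings at least $e^{-\tilde O(H)}$, including the net of \citet{JLC}.
\item[2)] For the cost $\bar c$, it $(C+\epsilon,\delta)$-learns the optimal algorithm in the whole family $\mathcal A$.
\item[3)] For the cost $c_\nu$, with probability at least $1-\delta$ its output satisfies
\[
\E\,c_\nu(\hat\theta,x)\le\inf_{\theta\in\Theta}\E\,c_{(1-\gamma)\nu}(\theta,x)+C+\epsilon .
\]
\end{enumerate}
\end{theorem}

Part~1) contains Theorem~9 of \citet{JLC}. We gain a factor $H$ because $\ln|N|$ is the sum of $\ln|N_\rho|$ and $\ln|N_\eta|$, whereas their proof uses the product. The explicit sample size is \eqref{eq:m} below. It depends only logarithmically on $1/C$ and $1/\gamma$, and it remains $\tilde O(H^3/\epsilon^2)$ even for $\gamma=2^{-H}$.

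\section{Learning complexity under the exact stopping test}

One may ask whether part~3) holds with $\gamma=0$. It does when $C$ exceeds the effect of stopping early. Suppose that $\|\nabla f(z)\|\ge\mu\|z\|$ for all instances and all $z$, as is the case for $\mu$-strongly convex objectives. Then $\|z_{M_\nu(\theta)}\|\le\nu/\mu$, and summing the geometric tail gives $c_{\nu/2}\le c_\nu+\nu/(\mu\beta)$. By part~3) with $\gamma=1/2$, the whole family $\mathcal A$ is $(C+\epsilon,\delta)$-learned under $c_\nu$ for every $C>\nu/(\mu\beta)$.

For small $C$, however, no sample size is sufficient.

\begin{theorem}[An obstruction for small $C$]\label{thm:lower}
Take $L=2/5$, $Z=10$, $\nu=1/10$, $\beta=1/20$, $[\rho_l,\rho_u]=[4,5]$ and any $0\le\eta_l\le\eta_u\le1/30$. For every $m$ and every learner that maps $m$ samples to $\hat\theta\in\Theta$, there is a distribution on one-dimensional convex instances satisfying Assumption~\ref{ass} such that, with probability at least $0.99$,
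\[
\E\,c_\nu(\hat\theta,x)\ge\inf_{\theta\in\Theta}\E\,c_\nu(\theta,x)+\tfrac12 .
\]
\end{theorem}

This is consistent with Theorem~9 of \citet{JLC}, which concerns the net. It refutes the whole-family statements in their Theorem~5 and their introduction when $C+\epsilon<1/2$. The gap is in the proofs of their Theorems~4 and~7. Iterates after termination are reset to $z^*$, but are then compared using a drift bound proved for iterates that have not been reset. Such a comparison is legitimate for runs of a common length, which is the case covered by part~2) of Theorem~\ref{thm:main}.

\section{Conclusion}

One induction and Hoeffding's inequality show that both CG parameters can be learned from $\tilde O(H^3/\epsilon^2)$ samples, the order previously obtained for the single parameter of GD. The guarantee passes from the net to the whole parameter range once the stopping test is accounted for, and it can fail otherwise. We have not determined whether the exponent $3$ is optimal under Assumption~\ref{ass}.

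\appendix

\section{Notation Table}

\begin{center}
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$\theta=(\rho,\eta)\in\Theta$ & Step size and conjugate parameter.\\ \hline
$L,\ Z,\ \beta$ & Smoothness, initial radius and progress per step.\\ \hline
$M_\nu(\theta)$ & Stopping index at tolerance $\nu$, at most $T=\lceil H\rceil$.\\ \hline
$c_\nu,\ \bar c$ & Cost of the stopped run and of the $T$-step run.\\ \hline
$\Lambda$ & The growth factor $2+\rho_uL+2\eta_u$.\\ \hline
$K_\rho,\ K_\eta$ & Spacings of the net $N=N_\rho\times N_\eta$.\\ \hline
\end{tabular}
\end{center}

\section{Details of Assumption 1.4}\label{app:ass}

\citet{JLC} state their CG progress condition in terms of points $z_n,z_{n-1}$, and apply it to consecutive iterates to obtain $\|z_n\|\le(1-\beta)^n\|z_0\|$. Our condition~4) is the form they use. It cannot be required of arbitrary pairs of points: for $z_n=0\ne z_{n-1}$ it would read $\eta\|z_{n-1}\|\le0$, and no instance would qualify. For GD they require $\|z-\rho\nabla f(z)\|\le(1-\beta)\|z\|$ at every point $z$, which implies condition~4). The instances in Theorem~\ref{thm:lower} satisfy this stronger requirement as well.

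\section{Proof of Lemma \ref{lem:finite}}

\begin{proof}
The inequality of \citet{Ho} states that the average of $m$ independent variables in $[-B,B]$ falls at least $\epsilon$ below its mean with probability at most $e^{-m\epsilon^2/(2B^2)}$. Let $\theta^*$ minimize the expected cost on $N$, and let $\theta\in N$ be worse by more than $\epsilon$. ERM can return $\theta$ only if the sample average of $c(\theta,x)-c(\theta^*,x)$ is at most $0$. This has probability at most $e^{-m\epsilon^2/(2B^2)}\le\delta/|N|$. Now sum over $\theta$.
\end{proof}

\section{Proof of Lemma \ref{lem:drift}}

\begin{proof}
Put $d_j=z_j-z'_j$ and $b=(L+2)Z\|\theta-\theta'\|_\infty$. Subtracting the two recursions gives
\begin{align*}
d_{j+1}={}&d_j-\rho\big(\nabla f(z_j)-\nabla f(z'_j)\big)-\eta(d_j-d_{j-1})\\
&+(\rho'-\rho)\nabla f(z'_j)+(\eta'-\eta)(z'_j-z'_{j-1}).
\end{align*}
All iterates have norm at most $Z$ and $\nabla f(0)=0$, so the second line has norm at most $b$. Hence, if $\|d_j\|$ and $\|d_{j-1}\|$ are at most $b\Lambda^j$, then
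\[
\|d_{j+1}\|\le(1+\rho_uL+2\eta_u)\,b\Lambda^j+b\le b\Lambda^{j+1}.
\]
The claim follows by induction from $d_{-1}=d_0=0$.
\end{proof}

\section{Proof of Corollary \ref{cor:cost}}

\begin{proof}
Lemma~\ref{lem:drift} gives $\|z_j-z'_j\|\le s$ for $j\le T$. Since $Ts\le C$, the first inequality follows. For the second, let $M=M_{(1-\gamma)\nu}(\theta)$ and $M'=M_\nu(\theta')\le T$. If $M\ge T$, then $M'\le M$. If $M<T$, then $\|\nabla f(z'_M)\|\le(1-\gamma)\nu+Ls\le\nu$, so again $M'\le M$. Therefore
\[
c_\nu(\theta',x)\le\sum_{j=1}^{M'}\big(\|z_j\|+s\big)\le c_{(1-\gamma)\nu}(\theta,x)+C.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\begin{proof}
A net has at most $(1+\rho_u/K_\rho)(1+\eta_u/K_\eta)$ points. By Lemma~\ref{lem:finite}, for either cost, ERM $(\epsilon,\delta)$-learns the optimal algorithm on the net from
\begin{equation}\label{eq:m}
m=\bigg\lceil\frac{2T^2Z^2}{\epsilon^2}\Big[\ln\Big(1+\frac{\rho_u}{K_\rho}\Big)+\ln\Big(1+\frac{\eta_u}{K_\eta}\Big)+\ln\frac1\delta\Big]\bigg\rceil
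\end{equation}
samples. This is $\tilde O(H^3/\epsilon^2)$ when the spacings are at least $e^{-\tilde O(H)}$, which proves part~1). Appendix~\ref{app:net} checks that the net of \citet{JLC} has such spacings.

For parts~2) and~3), take $N=\Theta\cap\big((\rho_l,\eta_l)+K\mathbb Z^2\big)$. Its spacing satisfies
\[
\ln(1/K)=T\ln\Lambda+\ln\big((L+2)Z/s\big)=\tilde O(H).
\]
Every $\theta\in\Theta$ has a point $\theta'\in N$ with $\|\theta-\theta'\|_\infty\le K$. When ERM for $c_\nu$ succeeds, Corollary~\ref{cor:cost} gives
\[
\E\,c_\nu(\hat\theta,x)\le\E\,c_\nu(\theta',x)+\epsilon\le\E\,c_{(1-\gamma)\nu}(\theta,x)+C+\epsilon
\]
for all $\theta\in\Theta$. This is part~3). The same line with $\bar c$ throughout, and with $\gamma=1/2$ in the definition of $K$, proves part~2).
\end{proof}

\section{Details of the net of Jiao, Liu and Chen}\label{app:net}

\citet{JLC} note that their net has logarithmic size $\tilde O(H)$. For completeness we check this from its definition. The spacings are the maxima over $\Theta$ of $C/(2G^*)$ and $C/(2H^*)$, for two explicit quantities $G^*$ and $H^*$. It suffices to bound these at $(\rho,\eta)=(\rho_u,\eta_u)$, where $\eta>0$ in their setting.

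Let $D=\max\{1,L\rho-1\}$. The roots of $r^2=(D+\eta)r+\eta$ satisfy $r_2<0$ and $1<r_1\le D+2\eta\le\Lambda$. Both $G^*-LZD/\beta$ and $H^*$ are defined by the left side of
\[
\frac{R_1-R_0r_2+|R_0r_1-R_1|}{r_1-r_2}\cdot r_1\frac{r_1^H-1}{r_1-1}\le(R_0+2R_1)\,T\Lambda^T,
\]
with different positive $R_0,R_1$. For $G^*$ these are
\[
R_0=\frac{LZ(1-\beta)^2}{(D+\eta)(1-\beta)+\eta-(1-\beta)^2}\le\frac{LZ}{\beta},\qquad
R_1=\frac{LZD}{\beta}+(1-\beta)R_0 .
\]
For $H^*$ they are $R_0=F/(D+2\eta-1)\le F/(2\eta)$ and $R_1=(F+R_0)/\eta$. Here $F$ is a maximum of terms
\[
\rho LZ\Big(t^n+\sum_{i=0}^{n-1}t^iL^{n-1-i}\Big)\le\rho LZ\,T(1+\eta+L)^T,\qquad 0\le n<T,\quad t\in[\eta_l,\eta_u].
\]
Thus $G^*,H^*\le e^{\tilde O(H)}$, as required.

\section{Proof of Theorem \ref{thm:lower}}

\begin{proof}
For each finite $S\subseteq[4,5]$ we build an instance on which exactly the parameters in $S\times\{\eta_l\}$ stop after two steps. A standard planting argument then hides the best parameter.

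\emph{The instances.} Let $\phi(\rho)=\operatorname{dist}(\rho,S)/10$ on $[4,5]$, with $\operatorname{dist}(\rho,\emptyset)=1$. Then $0\le\phi\le1/10$, and $\phi$ is $(1/10)$-Lipschitz. Define $g$ on $[5,6]$ by
\[
g(10-\rho)=\frac{6-\phi(\rho)}{\rho}-1+\eta_l,\qquad\rho\in[4,5].
\]
Put $g(z)=z/40$ on $[0,4]$ and $g(z)=z/10$ on $[10,\infty)$. Interpolate linearly on $[4,5]$ and $[6,10]$, and extend $g$ to an odd function. The instance $x_S$ has $f(z)=\int_0^zg$ and $z_0=10$.

For almost every $\rho\in[4,5]$,
\[
g'(10-\rho)=\frac{6-\phi(\rho)+\rho\phi'(\rho)}{\rho^2}\in\Big(0,\frac25\Big].
\]
Also $g(5)\in[0.18,0.24]$ and $g(6)\in[0.47,0.54]$, so every linear piece has slope in $(0,2/5]$. Hence $g$ is strictly increasing, and $f$ is convex and $(2/5)$-smooth.

The same values give $1/40\le g(z)/z\le3/25$, so $\rho g(z)/z\in[0.1,0.6]$ for all $z\ne0$. In particular $|z-\rho g(z)|\le0.9|z|$. The ratios $q_j=z_j/z_{j-1}$ satisfy $q_0=1$, and $q_j\in[0.4,1]$ implies
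\[
q_{j+1}=1-\frac{\rho g(z_j)}{z_j}+\eta\Big(\frac1{q_j}-1\Big)\in[0.4,\,0.95].
\]
So all iterates are positive, and Assumption~\ref{ass} holds with $\beta=1/20$.

\emph{The costs.} Substitution in \eqref{eq:cg} gives
\[
z_1=10-\rho\in[5,6],\qquad z_2=4+\phi(\rho)+(\eta-\eta_l)\rho\ge4 .
\]
Since $g(4)=\nu$, the run stops at the first iterate that is at most $4$. If $\theta\in S\times\{\eta_l\}$, this is $z_2=4$, and the cost lies in $[9,10]$. Otherwise the run continues to $z_3\ge0.4z_2\ge1.6$, and the cost is at least $10.6$.

\emph{The distribution.} Fix $P\subseteq[4,5]$ with $|P|=100\cdot16^m$. Let $\mathcal Q$ be the law of $x_S$ when $S$ contains each point of $P$ independently with probability $1/16$. For $r\in P$, let $\mathcal D_r$ be $\mathcal Q$ conditioned on $r\in S$. Under $\mathcal D_r$, the parameter $(r,\eta_l)$ has expected cost at most $10$. Every other parameter has expected cost at least $9+\frac{15}{16}\cdot1.6=10.5$.

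Since $\mathcal D_r\le16\,\mathcal Q$ as measures,
\[
\sum_{r\in P}\Pr_{\mathcal D_r^m}\big[\hat\theta=(r,\eta_l)\big]\le16^m\sum_{r\in P}\Pr_{\mathcal Q^m}\big[\hat\theta=(r,\eta_l)\big]\le16^m .
\]
So for some $r$, the learner returns $(r,\eta_l)$ with probability at most $0.01$ under $\mathcal D_r$. Any other output has error at least $1/2$.
\end{proof}

\end{document}
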